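\documentclass[12pt]{article}
\usepackage[letterpaper,margin=2.2cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{An Exact Fit Property for Independent\\
Component Analysis of Discrete Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust methods for independent component analysis (ICA) try to limit the
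bias caused by outliers. We show that when discrete sources are mixed
without noise, most of the mixing matrix need not be biased at all. Suppose
this matrix is orthogonal, as it is after exact whitening, and that no value
of a source has probability above $1-\sigma$. Under any fraction $\eps<1/2$
of arbitrary outliers, all but $O(\eps/(\sigma(1-2\eps)^2))$ sources can then
be recovered exactly. This number is of optimal order. It does not depend on
the dimension, on the alphabets, or on how nearly Gaussian the sources are.
If no value has probability above $1/30$, no source is lost to 10\% of
outliers. The main tool is a sharp inequality of Littlewood--Offord type for
two arbitrary product measures in different orthonormal bases. For general
nonsingular mixing matrices and sources with at most $L$ values, each of
probability at most $p<1$, all but $O((1-2\eps)^{-2})$ columns can be
recovered exactly, with a constant depending only on $(Lp)^2/(1-p)$. For
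finite alphabets, a trimmed minimum distance estimator attains such bounds
from polynomially many observations. We do not give a fast algorithm for it.
\end{abstract}

\section{Introduction}\label{sec:intro}

Independent component analysis (ICA) recovers independent signals from their
linear mixtures. In the basic model one observes independent copies of
\begin{equation}\label{eq:model}
  \bX=\bA\bS ,
\end{equation}
where $\bA$ is an unknown nonsingular $d\times d$ matrix with $d\ge2$, and
the coordinates of $\bS$, the \emph{sources}, are independent. If the sources
are nondegenerate and at most one is Gaussian, the law of $\bX$ determines
the columns of $\bA$ up to order and scale (Comon, 1994; see Forr\'e, 2026,
for a recent account).

Outliers violate \eqref{eq:model}, and several remedies have been proposed.
One can reject suspicious points beforehand (Brys et al., 2005) or work with
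robust scatter matrices (Heinonen and Virta, 2025). The RICA method of Leyder
et al.\ (2025), which builds on Matteson and Tsay (2017), minimizes a distance
correlation after a bounded redescending transformation. Its authors argue
that some error must be accepted, because outliers create dependence, and
they set out to keep that error small. Existing guarantees are of the same
kind. They bound the error by a positive function of the fraction of outliers
(Kothari and Steurer, 2017) or of the departure from independence (Schell,
2023; Mahvari and Kramer, 2024).

In regression one can do better. High-breakdown estimators have the
\emph{exact fit property}: if a sufficient majority of the points lies on a
hyperplane, they return that hyperplane (Rousseeuw, 1984). Is there such a
property in ICA? There is none when two sources have densities, since a
slight rotation of these sources can be imitated by a few outliers. But the
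images and recordings on which RICA is illustrated are stored digitally and
then mixed numerically, so their sources are discrete. On clean data, finite
alphabets and sparsity are known to allow exact recovery (Behr and Munk,
2017; Spielman et al., 2012). With outliers the answer is not evident. Two
grids with different axes can share a large part of their points, and a
finely rounded Gaussian variable is arbitrarily close to a Gaussian one.

Here we determine, up to a constant factor, how many discrete sources can be
lost to a fraction $\eps$ of outliers. For orthogonal mixing matrices, and
sources whose values have probability at most $1-\sigma$, the answer is
\begin{equation}\label{eq:answer}
   \frac{\eps}{\sigma(1-2\eps)^2}\,,
\end{equation}
for every $\eps<1/2$ and however large $d$ is. All other sources are
recovered without any error, and when \eqref{eq:answer} is small none is
lost. The bound extends to sources that have both atoms and a continuous
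part. For general mixing matrices we obtain the same growth
$(1-2\eps)^{-2}$, provided the alphabets are finite and are used fairly
evenly.

The main step is to bound the mass that two product measures in different
bases can have in common. The bound has the form of the inequalities of
Erd\H{o}s (1945) and Rogozin (1961) for the mass that one product measure
gives to a hyperplane. The closest earlier result that we know is due to
Aaronson and Nguyen (2016). They describe the orthogonal matrices that map a
polynomially small fraction of the cube $\{-1,1\}^d$ into itself. They reach
smaller fractions than we do, but for that single measure. In our setting both
measures are arbitrary, and their alphabets may be infinite or of very
different sizes. For two sources, a qualitative gap can be deduced from the
study of Young's inequality on discrete groups by Charalambides and Christ
(2011), and Tao (2010) has related inequalities for entropy. Our proof
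combines a quantitative discrete analogue of the inequality of Beckner (1975)
with the convexity argument used for discrete Brascamp--Lieb inequalities
(Christ et al., 2013).

Section~\ref{sec:prelim} recalls whitening and the contamination model, and
Section~\ref{sec:method} defines a measure of discreteness and an estimator.
The results are stated in Section~\ref{sec:theory}.
Section~\ref{sec:examples} gives examples that mark their limits, and
Section~\ref{sec:discussion} discusses what remains open. The proofs are in
the Supplementary Material.

\section{Preliminaries}\label{sec:prelim}

Throughout, $c$ and $C$ denote positive universal constants, whose values may
change from one occurrence to the next.

\subsection{Whitening}

The law of a vector of the form \eqref{eq:model} is called an \emph{ICA law}.
It is \emph{orthogonal} if $\bA$ is orthogonal. Whitening by the true
covariance matrix, when it exists, turns an ICA law into an orthogonal one.
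This is the setting of the consistency theory of RICA. We do not impose any
moment condition or normalization on the sources.

Consider ICA laws $P$ and $Q$ with mixing matrices $\bA$ and $\bA'$. A column
of $\bA$ is \emph{missed} by $Q$ if it is not proportional to any column of
$\bA'$. This is a strict criterion, as an arbitrarily small error counts as a
miss. If both matrices are orthogonal, each source whose column is not missed
is a coordinate of $(\bA')^{-1}\bX$, up to sign. For general matrices the
sources are recovered, up to scale, when no column is missed.

\subsection{Contamination and overlap}

Under contamination of level $\eps<1/2$ one observes $(1-\eps)P+\eps H$
instead of $P$, where the law $H$ of the outliers is arbitrary. We call $P$
and $Q$ \emph{confusable at level $\eps$} if
$(1-\eps)P+\eps H=(1-\eps)Q+\eps H'$ for some $H$ and $H'$. Define the
\emph{overlap} and the \emph{affinity} by
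\[
  \kappa(P,Q)=\int\min(dP,dQ),\qquad \alpha(P,Q)=\int\sqrt{dP\,dQ}\,.
\]
Then $\kappa\le\alpha$, and $1-\kappa$ is the total variation distance. Two
laws are confusable if and only if $(1-\eps)\max(P,Q)$ has mass at most 1,
that is,
\begin{equation}\label{eq:confusable}
  \kappa(P,Q)\ \ge\ \kappa_\eps:=\frac{1-2\eps}{1-\eps}\,.
\end{equation}
This criterion is standard, see Chen et al.\ (2018). We also write
\[
  g(\eps)=\kappa_\eps^{-2}-1=\frac{\eps(2-3\eps)}{(1-2\eps)^2}\,.
\]
A method that returns any model $Q$ able to explain the contaminated law
automatically satisfies \eqref{eq:confusable}. So the question is how many
columns such a $Q$ can miss.

\section{Exact fit in independent component analysis}\label{sec:method}

\subsection{Granularity}

For a law $\mu$ on $\R$, let $b(\mu)$ be the total mass of its atoms and
$m(\mu)$ the mass of its largest atom, or zero if there is none. We define
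the \emph{granularity} of $\mu$ as
\[
   \sigma(\mu)=\min\{\,b(\mu),\ 1-m(\mu)\,\}.
\]
It is the total variation distance from $\mu$ to the set of laws that are
atomless or degenerate. A discrete source has granularity $1-m(\mu)$, which
tends to 1 when a density is rounded more and more finely. A source that is
zero with probability $b$ and otherwise continuous has granularity
$\min(b,1-b)$. The granularity is not changed by shifting or rescaling a
source.

\subsection{A trimmed minimum distance estimator}\label{sec:estimator}

Suppose the data consist of $n$ points. Of these, $h=\lceil(1-\eps)n\rceil$
are \emph{regular}: they are the first $h$ terms of an i.i.d.\ sequence with
law $P$. The other points are arbitrary and may depend on the regular ones.
We are not told which points are regular.

Choose a class $\cM$ of ICA laws containing $P$ and a distance $\Delta$
between laws. As in the minimum covariance determinant method (Rousseeuw,
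1984), we look for the $h$ points that fit the model best. That is, we
minimize
\begin{equation}\label{eq:estimator}
   \Delta(R,Q)
\end{equation}
over all empirical laws $R$ of $h$ data points and all $Q\in\cM$, to within
$1/n$ of the infimum. The resulting law is denoted by $\widehat Q_n$ and its
mixing matrix by $\widehat{\bA}_n$. The robustness of minimum distance methods
goes back to Donoho and Liu (1988).

For general sources we take the Prokhorov distance. When $\cM$ consists of
discrete laws we can instead follow Yatracos (1985) and take
$\Delta(R,Q)=\sup_E|R(E)-Q(E)|$, where $E$ ranges over the sets
$\{x:Q_1\{x\}>Q_2\{x\}\}$ with $Q_1,Q_2\in\cM$.

\section{Theoretical analysis}\label{sec:theory}

Our main result makes no assumption on the sources of either law.

\begin{proposition}\label{prop:main}
Let $P$ and $Q$ be orthogonal ICA laws on $\R^d$. Let $W$ be the sum of the
granularities of those sources of $P$ whose columns are missed by $Q$. Then
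\[
   \kappa(P,Q)\ \le\ \alpha(P,Q)\ \le\ \frac{1}{\sqrt{1+cW}}\,.
\]
\end{proposition}

The bound does not involve the angles between the two bases, which is why it
leads to exact recovery. The next proposition draws this consequence and
shows that only the constant can be improved.

\begin{proposition}\label{prop:contam}
Consider orthogonal ICA laws, and let $0<\eps<1/2$.
\begin{enumerate}
\item[(i)] If $P$ and $Q$ are confusable at level $\eps$, then
$W\le Cg(\eps)$. In particular, if all sources of $P$ have granularity at
least $\sigma>0$, at most $Cg(\eps)/\sigma$ columns are missed.
\item[(ii)] Let $0<\sigma\le1/2$ and $3\le k\le d$. There exist $P$ and $Q$
with three-valued sources of granularity $\sigma$, such that exactly $k$
columns are missed and $\kappa(P,Q)\ge(1+12k\sigma)^{-1/2}$. These laws are
confusable at level $\eps$ if $k\le g(\eps)/(12\sigma)$.
\item[(iii)] Suppose the sources of $P$ are nondegenerate and have no
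singular continuous part. There is a positive level at which no law
confusable with $P$ misses a column if and only if at most one source has a
density.
\end{enumerate}
\end{proposition}

In part (ii), any single matrix misses at least $k/2$ columns of one of the
two confusable models. So no method can improve on the order of the bound in
(i). Which columns are missed depends on the outliers and is not known to the
user. Part (iii) parallels the classical identifiability condition, with
densities taking the place of Gaussian laws.

For finely quantized sources the tolerable level can be made explicit.

\begin{proposition}\label{prop:explicit}
Let $P$ and $Q$ be orthogonal ICA laws, where the sources of $P$ are discrete
with all atoms at most $p$. If $Q$ misses a column, then
\[
  \kappa(P,Q)\le \tfrac{\sqrt3}{2}\,(1+p)^{2/3}.
\]
In particular, if $p\le1/30$ then no column is missed by a law that is
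confusable with $P$ at level $\eps=0.1$.
\end{proposition}

Whitening by an estimated scatter matrix is not exact, so general mixing
matrices need a result of their own. Section~\ref{sec:shear} shows that some
further assumption is then necessary.

\begin{proposition}\label{prop:general}
Let $P$ and $Q$ be ICA laws with arbitrary nonsingular mixing matrices, whose
sources take at most $L$ values each. Suppose that all atoms of the sources
of $P$ are at most $p<1$, and put $D=(Lp)^2/(1-p)$. If $Q$ misses $k\ge1$
columns, then
\[
   \kappa(P,Q)\ \le\ \min\Big\{1-\frac cD\,,\ \frac{CD}{\sqrt k}\Big\}.
\]
So if $P$ and $Q$ are confusable at level $\eps<1/2$, at most
$CD^2/(1-2\eps)^2$ columns are missed, and none if $\eps\le c/D$.
\end{proposition}

The alphabets are unknown sets of real numbers and may differ between the
sources. The product $Lp$ compares the largest probability to that of a
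uniform source. It stays bounded when bounded densities on a fixed interval
are rounded to finer and finer grids. By Proposition~\ref{prop:contam}(ii),
the power $(1-2\eps)^{-2}$ is again optimal.

Finally, these bounds carry over to the estimator \eqref{eq:estimator}.

\begin{proposition}\label{prop:sample}
Let $\eps<1/2$ and let the data be as in Section~\ref{sec:estimator}.
\begin{enumerate}
\item[(i)] Let $\cM$ consist of all orthogonal ICA laws and let $\Delta$ be
the Prokhorov distance. Almost surely, every limit point of $\widehat{\bA}_n$
is the mixing matrix of some $Q\in\cM$ with $\kappa(P,Q)\ge\kappa_\eps$. This
remains true if each regular point is displaced by at most $\eta_n$, where
$\eta_n\to0$.
\item[(ii)] Let $\cM$ be a class of ICA laws whose sources take at most $L$
values, and let $\Delta$ be the Yatracos distance. With probability at least
$1-\delta$,
\[
  \kappa(P,\widehat Q_n)\ \ge\ \kappa_\eps-
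  C\sqrt{\frac{d(d+L)\log(ndL)+\log(1/\delta)}{n}}\;.
\]
\end{enumerate}
\end{proposition}

For instance, take orthogonal mixing, at most $L$ values per source, atoms of
at most $1/30$, and 10\% of outliers. If
$n\ge C(d(d+L)\log(dL)+\log(1/\delta))$, then with probability at least
$1-\delta$ the estimate $\widehat{\bA}_n$ equals $\bA$ up to the order and
signs of its columns.

\section{Examples}\label{sec:examples}

\subsection{Rounded Gaussian sources}

Round $d$ independent standard Gaussian variables to multiples of $1/12$ and
mix them orthogonally. All atoms are below $1/(12\sqrt{2\pi})<1/30$. By
Proposition~\ref{prop:explicit} the mixing matrix is exactly identifiable
under 10\% of outliers, the level used in the main simulations of Leyder et
al.\ (2025). Without rounding it is not identifiable even from clean data.

\subsection{A checkerboard}\label{sec:checker}

Let $P$ give each $(u,v)\in\Z^2$ a mass proportional to
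$\exp(-(u^2+v^2)/s^2)$, and let $Q$ be $P$ conditioned on $u+v$ being even.
Under $Q$ the integers $(u+v)/2$ and $(u-v)/2$ are independent, so $Q$ is an
orthogonal ICA law that misses both columns. The overlap is the probability
that $u$ and $v$ have the same parity, which is at least
$1/2=\kappa_{1/3}$. As $s$ can be large, the 10\% in
Proposition~\ref{prop:explicit} cannot be raised to one third for any $p>0$.

\subsection{A shear}\label{sec:shear}

Let $S_1$ be uniform on $\{1,\dots,L\}$ and let $S_2$ be uniform on
$\{0,1\}$. The laws of $(S_1,S_2)$ and $(S_1+S_2,S_2)$ have different second
columns, yet their overlap is $1-1/(2L)$. A source with many values can thus
absorb a source with few. So Proposition~\ref{prop:main} needs orthogonality,
and the bound in Proposition~\ref{prop:general} must deteriorate as $Lp$
grows.

\section{Discussion}\label{sec:discussion}

Outliers do create dependence, but they need not prevent perfect separation.
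Among orthogonal ICA models, misplacing a granular source costs a definite
amount of probability mass, however small the error is. These costs
accumulate, so any fixed fraction of outliers below one half can affect only
a bounded total granularity. We obtained the exact order of that bound, and
an analogue for general mixing matrices and finite alphabets.

The results have limits. The atoms must be present before mixing, as they are
in digital communication or for sources that are sometimes silent. Rounding
after mixing is a form of noise. For noisy data we only have the qualitative
statement in Proposition~\ref{prop:sample}(i). We did not optimize the
universal constants. For orthogonal mixing of discrete sources with small
atoms, the level up to which no source is ever lost lies between $1/10$ and
$1/3$, and we do not know its value. Finally, the estimator involves a search
over subsets and models. It would be useful to know whether a fast method,
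for instance one that starts from the RICA estimate, achieves the same
bounds.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aaronson, S. and Nguyen, H. (2016). Near invariance of the hypercube.
\emph{Israel J. Math.} 212, 385--417.

Beckner, W. (1975). Inequalities in Fourier analysis. \emph{Ann. of Math.}
102, 159--182.

Behr, M. and Munk, A. (2017). Identifiability for blind source separation of
multiple finite alphabet linear mixtures. \emph{IEEE Trans. Inform. Theory}
63, 5506--5517.

Brys, G., Hubert, M. and Rousseeuw, P.J. (2005). A robustification of
independent component analysis. \emph{J. Chemometrics} 19, 364--375.

Charalambides, M. and Christ, M. (2011). Near-extremizers of Young's
inequality for discrete groups. arXiv:1112.3716.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix
estimation under Huber's contamination model. \emph{Ann. Statist.} 46,
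1932--1960.

Christ, M., Demmel, J., Knight, N., Scanlon, T. and Yelick, K. (2013).
Communication lower bounds and optimal algorithms for programs that reference
arrays, Part 1. arXiv:1308.0068.

Comon, P. (1994). Independent component analysis, a new concept?
\emph{Signal Processing} 36, 287--314.

Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \emph{A Probabilistic Theory
of Pattern Recognition}. Springer.

Donoho, D.L. and Liu, R.C. (1988). The ``automatic'' robustness of minimum
distance functionals. \emph{Ann. Statist.} 16, 552--586.

Erd\H{o}s, P. (1945). On a lemma of Littlewood and Offord. \emph{Bull. Amer.
Math. Soc.} 51, 898--902.

Forr\'e, P. (2026). Foundations of independent component analysis.
arXiv:2608.13229.

Hal\'asz, G. (1977). Estimates for the concentration function of
combinatorial number theory and probability. \emph{Period. Math. Hungar.} 8,
197--211.

Heinonen, L. and Virta, J. (2025). A method for sparse and robust independent
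component analysis. arXiv:2502.04046.

Kothari, P.K. and Steurer, D. (2017). Outlier-robust moment-estimation via
sum-of-squares. arXiv:1711.11581.

Leyder, S., Raymaekers, J., Rousseeuw, P.J., Van Deuren, T. and Verdonck, T.
(2025). Independent component analysis by robust distance correlation.
arXiv:2505.09425.

Macbeath, A.M. (1953). On measure of sum sets II. The sum-theorem for the
torus. \emph{Proc. Cambridge Philos. Soc.} 49, 40--43.

Mahvari, M. and Kramer, G. (2024). Stability of the Ghurye--Olkin
characterization of vector Gaussian distributions. arXiv:2405.01707.

Matteson, D.S. and Tsay, R.S. (2017). Independent component analysis via
distance covariance. \emph{J. Amer. Statist. Assoc.} 112, 623--637.

Odlyzko, A.M. (1988). On subspaces spanned by random selections of $\pm1$
vectors. \emph{J. Combin. Theory Ser. A} 47, 124--133.

Pollard, J.M. (1974). A generalisation of the theorem of Cauchy and
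Davenport. \emph{J. London Math. Soc.} 8, 460--462.

Rogozin, B.A. (1961). An estimate for concentration functions. \emph{Theory
Probab. Appl.} 6, 94--97.

Rousseeuw, P.J. (1984). Least median of squares regression. \emph{J. Amer.
Statist. Assoc.} 79, 871--880.

Schell, A. (2023). A robustness analysis of blind source separation.
arXiv:2303.10104.

Spielman, D.A., Wang, H. and Wright, J. (2012). Exact recovery of
sparsely-used dictionaries. \emph{Proc. 25th Conference on Learning Theory}.

Tao, T. (2010). Sumset and inverse sumset theory for Shannon entropy.
\emph{Combin. Probab. Comput.} 19, 603--639.

Yatracos, Y.G. (1985). Rates of convergence of minimum distance estimators
and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 768--774.
\par\endgroup

\clearpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

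\section{Proofs of the propositions in Section~\ref{sec:theory}}

\subsection{Lemmas on convolutions}

All laws in this subsection have finite support in $\R$. They are identified
with their mass functions, and norms refer to counting measure. The first
lemma is of a known type, and we prove it by the method of Hal\'asz (1977).

\begin{lemma}\label{lem:halasz}
Let $U_1,\dots,U_s$ be independent, and suppose the atoms of $U_e$ are at
most $1/N_e$ for a positive integer $N_e$. Then for all $y$,
\[
 \Pr\Big(\sum_e U_e=y\Big)\le C\Big(1+\sum_e(N_e^2-1)\Big)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Conditioning on the variables with $N_e=1$, we may assume $s\ge1$ and all
$N_e\ge2$. The group generated by $y$ and the supports has a homomorphism to
$\Z$ that is injective on each support. Applying it cannot decrease the
probability, so we may assume integer values.

Let $\phi(t)=\E e^{2\pi itU}$ on $\R/\Z$, where $U$ has atoms at most
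$1/N\le1/2$. We claim that
\begin{equation}\label{eq:halasz}
 \int|\phi|^q\le \frac{C}{N\sqrt q}\qquad(q\ge2).
\end{equation}
With $U'$ an independent copy of $U$, the function
$\psi=(1-|\phi|^2)^{1/2}=(2\E\sin^2\pi t(U-U'))^{1/2}$ is subadditive. Put
$T_u=\{\psi\le u\}$. As $\int|\phi|^2\le1/N$, we have
$|T_{1/2}|\le4/(3N)<1$. Nonempty closed subsets of the circle satisfy
$|T+T'|\ge\min(1,|T|+|T'|)$ (Macbeath, 1953). Hence
$\lfloor1/(2u)\rfloor\,|T_u|\le|T_{1/2}|$, and $|T_u|\le16u/(3N)$ for
$u\le1/2$. It follows that
\[
 \int_{T_{1/2}}|\phi|^q\le\int_{T_{1/2}}e^{-q\psi^2/2}
 \le\frac{16}{3N}\int_0^\infty qu^2e^{-qu^2/2}\,du=\frac C{N\sqrt q}\,.
\]
Outside $T_{1/2}$ we have $|\phi|^q\le(3/4)^{q/2-1}|\phi|^2$. This proves
\eqref{eq:halasz}.

Let $v=\sum_eN_e^2$. If some $N_e^2>v/2$, the probability is at most
$1/N_e\le\sqrt{2/v}$. Otherwise bound it by $\int\prod_e|\phi_e|$, and apply
H\"older's inequality and \eqref{eq:halasz} with $q_e=v/N_e^2$. This gives
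$C/\sqrt v$.
\end{proof}

\begin{lemma}\label{lem:energy}
If $F\ge0$ has finite support and $\|F\|_{4/3}\le1$, then
$\|F*F\|_2^2\le0.99+0.01\,\|F\|_\infty^{4/3}$.
\end{lemma}

\begin{proof}
First let $F=\mu^{3/4}$ for a law $\mu$ of granularity $\sigma$. On the set
$\{z\in\R^4:z_1+z_2=z_3+z_4\}$, let $P_e$ be the law under which the three
coordinates other than $z_e$ are i.i.d.\ from $\mu$. By Cauchy--Schwarz and
symmetry,
\[
 \|F*F\|_2^2=\sum_z(P_1P_2P_3P_4)^{1/4}
 \le\sqrt{\alpha(P_1,P_3)\,\alpha(P_2,P_4)}=\alpha(P_2,P_4).
\]
Let $\pi_r$ be the probability that three draws from $\mu$ show exactly $r$
distinct values, so that $\pi_2+\pi_3\ge\sigma$. Consider the event
$E=\{|z_3-z_4|<|z_1-z_2|\}$. It says that $z_3$ lies strictly between $z_1$
and $z_2$, so $P_4(E)=\pi_3/3$. It also says that $z_1$ lies outside the
closed interval spanned by $z_3$ and $z_4$, so $P_2(E)=(2\pi_3+\pi_2)/3$.
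Thus $P_2(E)\ge2P_4(E)$ and $P_2(E)\ge\sigma/3$. Therefore
\[
 \alpha(P_2,P_4)\le1-\tfrac12\big(\sqrt{P_2(E)}-\sqrt{P_4(E)}\big)^2
 \le1-\sigma/100 .
\]
For general $F\ne0$, apply this to $\mu=F^{4/3}/u$ with $u=\sum F^{4/3}\le1$.
It yields $\|F*F\|_2^2\le0.99u^3+0.01u^2\|F\|_\infty^{4/3}$.
\end{proof}

Now take laws $\mu_1,\dots,\mu_s$ with granularities $\sigma_e=1-\max\mu_e$,
and put $w=\sum_e\sigma_e$. For a probability vector $\gamma$ define
\[
 \beta(\gamma)=\big\|\mu_1^{1-\gamma_1}*\dots*\mu_s^{1-\gamma_s}\big\|_\infty,
\]
where $\mu^0$ is the indicator of the support of $\mu$. Young's inequality
says that $\beta(\gamma)\le1$. The next lemma improves on this. We will use
the following elementary rule, in which $c'$ depends only on $c$ and $C$.
\begin{quote}
\textbf{(R)} If $u\le C/w$, and also $u\le(1+cw)^{-1/2}$ in case $w\le2C$,
then $u\le(1+c'w)^{-1}$.
\end{quote}

\begin{lemma}\label{lem:young}
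(i) If $w>0$ and $\gamma_e=\sigma_e/w$, then $\beta(\gamma)\le C/\sqrt w$.

(ii) If $s\ge3$, there is a $\gamma$, depending only on the $\sigma_e$, with
$\beta(\gamma)\le(1+cw)^{-1/2}$.
\end{lemma}

\begin{proof}
(i) We may assume $w\ge4$, so that all $\gamma_e\le1/4$, and we may discard
point masses. Number the atoms of each $\mu_e$ by decreasing mass. Write
$\mu_e(r)$ for the $r$-th mass and $f_e(r)=\mu_e(r)^{1-\gamma_e}$. The
function $\mu_e^{1-\gamma_e}$ is the sum over $N$ of $f_e(N)-f_e(N+1)$ times
the indicator of the first $N$ atoms. By Lemma~\ref{lem:halasz}, a
convolution of indicators of sets of sizes $N_e$ is at most
\[
 C\prod_eN_e\cdot\Big(1+\sum_e(N_e^2-1)\Big)^{-1/2}
 \le C\int_0^1\prod_eN_e\exp(-\xi^2(N_e^2-1))\,d\xi .
\]
Since $N\exp(-\xi^2(N^2-1))\le\sum_{r\le N}\exp(-\xi^2(r^2-1))$, we obtain
\[
 \beta(\gamma)\le C\int_0^1\prod_eG_e(\xi)\,d\xi,\qquad
 G_e(\xi)=\sum_{r\ge1}f_e(r)\exp(-\xi^2(r^2-1)).
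\]
We now drop the index $e$ and put $q=1/\gamma$, so that $\sigma q=w$. By
H\"older's inequality it suffices to show that
\begin{equation}\label{eq:G}
   \int_0^1G^q\le C/\sqrt{\sigma q}\,.
\end{equation}

For $q^{-1/2}\le\xi\le1$, split the exponential into two equal factors and
use H\"older's inequality:
\[
 G^q\le\Big(\sum_r\mu(r)e^{-\xi^2(r^2-1)/2}\Big)^{q-1}
 \sum_re^{-q\xi^2(r^2-1)/2}\le2\,(1-\sigma\xi^2/2)^{q-1}.
\]
The integral of this is at most $C/\sqrt{\sigma q}$.

For $\xi\le q^{-1/2}$ we have $e^{q\xi^2}\le3$. H\"older's inequality with
the three weights $1-2\gamma$, $\gamma$, $\gamma$ and $\sum_r\mu(r)=1$ give
\[
 G^q\le3\Big(\sum_r\mu(r)^{1-\gamma}e^{-\xi^2r^2}\Big)^q
 \le3\sum_r\mu(r)\,r^{1/2}e^{-q\xi^2r^2/2}\cdot
 \sum_rr^{-1/2}e^{-q\xi^2r^2/2}.
\]
Note that $\int_0^\infty u^{-1/2}e^{-a^2u^2/2}du=Ka^{-1/2}$ for a finite
constant $K$. So the last sum is at most $K(\sqrt q\,\xi)^{-1/2}$.
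Integrating over $\xi$ with the same formula gives at most $3K^2/\sqrt q$.
This proves \eqref{eq:G}.

(ii) We apply (R) to $\beta^2$. In view of (i), it suffices to find $\gamma$
with $\beta(\gamma)^4\le1-cw$ when $w$ is below a given universal constant.
Label the laws so that $\sigma_1$ is largest, and take
$\gamma=(\frac14,\frac14,\frac12,0,\dots,0)$. Let
$\lambda=\mu_4*\dots*\mu_s$, a point mass if $s=3$, and put
$F=\mu_1^{3/4}*\lambda$ and $F'=\mu_2^{3/4}$. Then $\|F\|_{4/3}\le1$.
Cauchy--Schwarz, Parseval's identity and Lemma~\ref{lem:energy} yield
\[
 \beta(\gamma)^4\le\|F*F'\|_2^4\le\|F*F\|_2^2\,\|F'*F'\|_2^2
 \le0.99+0.01\,\|F\|_\infty^{4/3}.
\]
We have $\|F\|_\infty^{4/3}\le1-\sigma_1$, which settles the case
$\sigma_1\ge w/6$. Otherwise $\sum_{e\ge4}\sigma_e\ge w/2$, and we use
$\|F\|_\infty^{4/3}\le\|\lambda\|_4^{4/3}\le\max\lambda$. Each $\mu_e$ is a
mixture of the uniform laws on its first $N$ atoms, in which $N=1$ has weight
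at most $1-\sigma_e$. A convolution with a uniform factor on $N\ge2$ points
has atoms at most $1/2$. Hence $\max\lambda\le(1+e^{-w/2})/2\le1-cw$ for
bounded $w$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}\label{sec:proofmain}

\textbf{Notation.} Put $\bM=(\bA')^{-1}\bA$. After a linear change of
variables, $P$ is the product of laws $\mu_i$ in the coordinates $x$, and $Q$
is the product of laws $\nu_j$ in the coordinates $y=\bM x$. Column $i$ is
missed if and only if it has at least two nonzero entries in $\bM$. Let $\cX$
index the columns and $\cY$ the rows, regarded as disjoint sets. We write
$i\sim j$ if $M_{ji}\ne0$, and $\sigma_i=\sigma(\mu_i)$,
$\sigma_j=\sigma(\nu_j)$. The \emph{weight} of a set of indices is the sum of
their granularities.

For now assume that all $\mu_i$ and $\nu_j$ have finite support. Let $\Omega$
be the intersection of the supports of $P$ and $Q$. We may suppose it is
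nonempty. For $\theta\in[0,1]^{\cX\cup\cY}$ put
\[
 B(\theta)=\sum_{x\in\Omega}\ \prod_{i\in\cX}\mu_i(x_i)^{\theta_i}
 \prod_{j\in\cY}\nu_j(y_j)^{\theta_j}.
\]
Then $\alpha=\alpha(P,Q)=B(\frac12,\dots,\frac12)$, and $\log B$ is convex by
H\"older's inequality. Call a set of $d$ indices a \emph{basis} if the
corresponding coordinates determine $x$. The indicator vector $\theta$ of a
basis has $B(\theta)\le1$. So $B\le1$ on the convex hull $\mathcal B$ of these
vectors, and
\begin{equation}\label{eq:CS}
 \alpha^2\le B(\theta)\,B(1-\theta)\le B(\theta)
 \qquad\text{whenever } 1-\theta\in\mathcal B .
\end{equation}
For $I\subset\cX$ and $J\subset\cY$ of equal size, $I^c\cup J$ is a basis if
and only if $\bM_{JI}$ is nonsingular. Its complement $I\cup J^c$ is a basis
if and only if $\bM_{J^cI^c}$ is nonsingular.

So far $\bM$ could be any nonsingular matrix. From here on it is orthogonal.
Then $|\det\bM_{JI}|=|\det\bM_{J^cI^c}|$ by Jacobi's identity, so the
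complement of a basis is a basis, and \eqref{eq:CS} holds for every
$\theta\in\mathcal B$. Also $x=\bM^Ty$, so rows and columns play symmetric
roles.

Given rows $j_1,\dots,j_r$, let $I_t$ be the set of columns in which row
$j_t$ is nonzero while the rows $j_1,\dots,j_{t-1}$ vanish. We call these
rows a \emph{chain} if $|I_t|\ge2$ for all $t$, and we say that the chain
\emph{covers} $I_1\cup\dots\cup I_r$.

\begin{lemma}\label{lem:chain}
For a chain in which $I_t$ has weight $v_t$ we have
$\alpha^2\le\prod_t(1+cv_t)^{-1/2}$. If $I$ is a set of missed columns with
pairwise disjoint supports, then
$\alpha^2\le\prod_{i\in I}(1+c\sigma_i)^{-1/2}$.
\end{lemma}

\begin{proof}
For each $t$, apply Lemma~\ref{lem:young}(ii) to the laws of $M_{j_ti}x_i$
under $\mu_i$, for $i\in I_t$, and the law of $-y_{j_t}$ under $\nu_{j_t}$.
This gives a probability vector $\gamma$ on $I_t\cup\{j_t\}$. Put
$\theta=1-\gamma$ on these sets, $\theta=1$ on the other columns, and
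$\theta=0$ on the other rows.

Delete from $\cX\cup\{j_1,\dots,j_r\}$ one element of each $I_t\cup\{j_t\}$,
drawn according to $\gamma$. What remains is a basis, because the deleted
coordinates of $x$ can be computed successively from $y_{j_1},\dots,y_{j_r}$.
Its mean indicator is $\theta$, so $\theta\in\mathcal B$.

To bound $B(\theta)$, first sum over the uncovered coordinates, which gives
at most 1. Then sum over those in $I_r$, in $I_{r-1}$, and so on. At stage
$t$ the only remaining row that involves $I_t$ is $j_t$. So the sum is a
value of the convolution in Lemma~\ref{lem:young}, and it is at most
$(1+c(v_t+\sigma_{j_t}))^{-1/2}$. By \eqref{eq:CS},
\[
  \alpha^2\le\prod_t\big(1+c(v_t+\sigma_{j_t})\big)^{-1/2}.
\]
This contains the first claim. With rows and columns interchanged it contains
the second.
\end{proof}

In Steps 1 to 3 we assume that every column is missed, so that $W$ is the
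weight of $\cX$. We may assume $W>0$.

\medskip\noindent
\textbf{Step 1: $\alpha^2\le(1+cW)^{-1/2}$.} Take a chain that cannot be
extended. Each row then has at most one nonzero entry in the uncovered
columns, so these columns have disjoint supports. Either the covered or the
uncovered columns have weight at least $W/2$. Apply the corresponding part of
Lemma~\ref{lem:chain} and the inequality $\prod(1+u_t)\ge1+\sum u_t$.

\medskip\noindent
\textbf{Step 2: $\alpha^2\le C/W$.} Put $w_j=\sum_{i\sim j}\sigma_i$. Call
row $j$ \emph{heavy} if $w_j>W/6$ and \emph{light} otherwise. Take a chain of
light rows that cannot be extended by a light row. Then no light row has two
nonzero entries in uncovered columns. One of the following three sets has
weight at least $W/3$.

\smallskip
\emph{(a) The covered columns.} As $v_t\le W/6$, concavity gives
$\sum_t\log(1+cv_t)\ge2\log(1+cW/6)$. By Lemma~\ref{lem:chain},
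$\alpha^2\le(1+cW/6)^{-1}$.

\smallskip
\emph{(b) The uncovered columns that vanish on all heavy rows.} They have
disjoint supports. As $\sigma_i\le1$, Lemma~\ref{lem:chain} gives
$\alpha^2\le(1+c)^{-W/6}\le C/W$.

\smallskip
\emph{(c) The set $I$ of the other uncovered columns.} Their restrictions to
the light rows have disjoint supports. So their restrictions to the heavy
rows are orthogonal, and they are nonzero. Hence there is a set $J$ of heavy
rows with $\bM_{JI}$ nonsingular. We distinguish two cases.

\smallskip
\emph{(c1) The weight of $J$ is at most $W/12$.} List $I$ as $i_1,i_2,\dots$
by decreasing granularity. List $J$ as $j_1,j_2,\dots$ so that all leading
square submatrices of $\bM_{JI}$ are nonsingular. Let $E_t$ be the event that
$y_{j_t}$ equals a fixed mode of $\nu_{j_t}$. For $T=\{t_1<\dots<t_s\}$ we
claim that
\begin{equation}\label{eq:odlyzko}
  P\Big(\bigcap_{t\in T}E_t\Big)\le\prod_{t\in T}(1-\sigma_{i_t}).
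\end{equation}
This is a weighted form of an observation of Odlyzko (1988). The rows $j_t$
with $t\in T$ have rank at least $u$ on the first $t_u$ columns of $I$. So
there are $s$ columns, independent on these rows, of which the $u$-th has
position at most $t_u$. Given all other coordinates of $x$, the event
determines these $s$ coordinates, and \eqref{eq:odlyzko} follows.

Let $\Lambda=\prod_t(1+\one_{E_t})/2$. Expanding the product and using
\eqref{eq:odlyzko} gives $\E_P\Lambda\le\prod_{i\in I}(1-\sigma_i/2)\le
e^{-W/6}$. By independence,
$\E_Q\Lambda^{-1}=\prod_{j\in J}(1+\sigma_j)\le e^{W/12}$. By Cauchy--Schwarz,
$\alpha^2\le\E_P\Lambda\cdot\E_Q\Lambda^{-1}\le e^{-W/12}\le12/W$.

\smallskip
\emph{(c2) The weight of $J$ exceeds $W/12$.} For $i\in\cX$ put
$w_i=\sum_{j\in J,\,j\sim i}\sigma_j$, and let
\[
 Z=\sum_{j\in J}\sigma_jw_j=\sum_{i\in\cX}\sigma_iw_i\ge W^2/72 .
\]
Define probability vectors by $\pi_j=\sigma_jw_j/Z$ on $J$ and
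$\pi_i=\sigma_iw_i/Z$ on $\cX$. For the indices with positive probability put
\[
 \theta^j=\one_{\cX}+\one_{\{j\}}-\sum_{i\sim j}\frac{\sigma_i}{w_j}\one_{\{i\}},
 \qquad
 \theta^i=\one_{\cY}+\one_{\{i\}}-\sum_{j\in J,\,j\sim i}
 \frac{\sigma_j}{w_i}\one_{\{j\}} .
\]
In $B(\theta^j)$, fix $y_j$ and the $x_i$ with $i\not\sim j$, all of which
have exponent 1. The remaining sum is bounded by Lemma~\ref{lem:young}(i), so
$B(\theta^j)\le C/\sqrt{w_j}$. In the same way $B(\theta^i)\le C/\sqrt{w_i}$.

The vector $\sum_j\pi_j\theta^j$ equals $1-\pi_i$ at column $i$ and $\pi_j$
at row $j$, where $\pi_j=0$ outside $J$. The vector $\sum_i\pi_i\theta^i$
equals $\pi_i$ and $1-\pi_j$ there. So their average is
$(\frac12,\dots,\frac12)$, and convexity yields
\[
 \alpha^2\le C\prod_jw_j^{-\pi_j/2}\prod_iw_i^{-\pi_i/2}.
\]
Here $w_j>W/6$, and $\prod_iw_i^{-\pi_i}\le\sum_i\pi_i/w_i\le W/Z\le72/W$.
Hence $\alpha^2\le C/W$.

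\smallskip
Steps 1 and 2 and rule (R) give $\alpha^2\le(1+cW)^{-1}$, and we may take
$c\le1$. This extends to all discrete $\mu_i$ and $\nu_j$, since the affinity
and the largest atom are continuous in total variation.

\medskip\noindent
\textbf{Step 3: continuous parts.} Let the laws be arbitrary, and suppose the
bipartite graph $i\sim j$ is connected. Say that a coordinate is
\emph{atomic} at a point if its value is an atom of its law $\mu_i$ or
$\nu_j$. Let $i\sim j$. The set where $y_j$ is atomic but $x_i$ is not is
$P$-null, as we see by conditioning on the other coordinates of $x$. By
symmetry, the set where $x_i$ is atomic but $y_j$ is not is $Q$-null. So only
two sets contribute to $\alpha$: the one where all $2d$ coordinates are
atomic, and the one where none is.

Write $b_i=b(\mu_i)$ and $m_i=m(\mu_i)$. Let $\alpha_0$ be the affinity of the
products of the normalized atomic parts, or zero if one of these parts
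vanishes. Applying Cauchy--Schwarz to the two contributions gives
\[
 \alpha^2\le u_0+u_1,\qquad u_0=\prod_i(1-b_i),\quad u_1=\alpha_0^2\prod_ib_i .
\]
We have $u_0\le(1+\sum_ib_i)^{-1}\le(1+cW)^{-1}$. The normalized atomic part
of $\mu_i$ has granularity $1-m_i/b_i\ge b_i-m_i$. So the discrete case gives
\[
 u_1\le\Big(1+c\sum_i(b_i-m_i)\Big)^{-1}\Big(1+\sum_i(1-b_i)\Big)^{-1}
 \le(1+cW)^{-1}.
\]
There are at least two columns, so
$\sqrt{u_0}+\sqrt{u_1}\le\sqrt{(1-b_1)(1-b_2)}+\sqrt{b_1b_2}\le1$. Hence
$u_0+u_1$ is at most $(1+cW)^{-1/2}$, and also at most $2/(1+cW)$. Rule (R)
gives $\alpha^2\le(1+c'W)^{-1}$.

\medskip\noindent
\textbf{Step 4: blocks.} In general, the connected components of the graph
split $\bM$ into orthogonal blocks, and $\alpha$ is the product of the
affinities of the blocks. In an orthogonal matrix, the only nonzero entry of
a column is also the only nonzero entry of its row. So the missed columns are
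exactly those in blocks of size at least 2. Apply Step 3 to these blocks and
multiply the bounds. \qed

\subsection{Proof of Proposition~\ref{prop:contam}}

Part (i) follows from Proposition~\ref{prop:main} and \eqref{eq:confusable}.

For (ii), let the sources be i.i.d., equal to $0$ with probability
$1-\sigma$ and to $\pm1$ with probability $\sigma/2$ each. Let $P$ be the law
of $\bS$. Let $Q$ be its image under the reflection $\bI-(2/k)vv^T$, where
$v$ has ones in its first $k$ entries and zeros elsewhere. Such reflections
also serve as examples in Aaronson and Nguyen (2016). As $k\ge3$, exactly the
first $k$ columns are missed. The two laws agree on the hyperplane $v^Tx=0$,
so $\kappa(P,Q)\ge m:=\Pr(v^T\bS=0)$. The characteristic function of $v^T\bS$
is nonnegative, so $m$ is its largest atom. Adding an independent uniform
variable on $[-\frac12,\frac12]$ produces a density bounded by $m$, whose
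variance is therefore at least $1/(12m^2)$. This variance equals
$k\sigma+1/12$, so $m\ge(1+12k\sigma)^{-1/2}$.

For (iii), suppose at most one source has a density. The others have atoms
and are nondegenerate, so their granularities are at least some $\sigma>0$.
An orthogonal law that misses one column misses at least two, and then
$W\ge\sigma$. By (i) this is impossible for small $\eps$. Conversely, suppose
two sources have densities. Rotating their joint density by an angle tending
to zero changes it by an amount tending to zero in $L^1$. So for every
$\eps>0$, a small nonzero rotation gives a confusable law that misses two
columns. \qed

\subsection{Proof of Proposition~\ref{prop:explicit}}

We first show that finitely supported laws with $\max\mu_3\le p$ satisfy
\begin{equation}\label{eq:beckner}
 \big\|\mu_1^{2/3}*\mu_2^{2/3}*\mu_3^{2/3}\big\|_\infty
 \le\tfrac{\sqrt3}2(1+p)^{2/3}.
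\end{equation}
As in Lemma~\ref{lem:halasz} we may assume integer supports. Take nonempty
sets $T_1,T_2,T_3\subset\Z$ of sizes $n_1,n_2,n_3$. The inequality of Pollard
(1974) states that $\sum_z\min(t,\one_{T_1}*\one_{T_2}(z))\ge t(n_1+n_2-t)$
for integers $0\le t\le\min(n_1,n_2)$. It implies
\[
  \one_{T_1}*\one_{T_2}*\one_{T_3}\le tn_3+(n_1-t)(n_2-t).
\]
Choose $n_3'\in\{n_3,n_3+1\}$ with $n_1+n_2-n_3'$ even, and let $t$ be the
point of $[0,\min(n_1,n_2)]$ nearest to $(n_1+n_2-n_3')/2$. Then
$tn_3'+(n_1-t)(n_2-t)$ is the value at 0 of the convolution on $\R$ of the
indicators of centered intervals of lengths $n_1,n_2,n_3'$. So the discrete
convolution is at most the value for the lengths $n_1,n_2,n_3+1$.

Integrating over level sets bounds the left side of \eqref{eq:beckner} by
$F_1*F_2*F_3(0)$. Here $F_e$ is the function on $\R$ whose level sets are
these intervals, so $\int F_1^{3/2}=\int F_2^{3/2}=1$ and
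$\int F_3^{3/2}\le1+p$. The sharp Young inequality on $\R$ (Beckner, 1975)
states that $\|F_1*F_2*F_3\|_\infty\le\frac{\sqrt3}2\prod_e\|F_e\|_{3/2}$.
This proves \eqref{eq:beckner}.

As $P$ is discrete, only the atomic parts of the $\nu_j$ contribute to
$\alpha$. After normalizing these parts and approximating, we may assume that
all supports are finite. A missed column $i$ is nonzero in two rows $j$ and
$j'$. As these rows are orthogonal, both are also nonzero in a second column
$i'$. Put
\[
 \theta^j=\one_{\cX}+\one_{\{j\}}-\tfrac13\one_{\{i,i',j\}},\qquad
 \theta^i=\one_{\cY}+\one_{\{i\}}-\tfrac13\one_{\{j,j',i\}},
\]
and define $\theta^{j'}$ and $\theta^{i'}$ likewise. In each case three
coordinates have exponent $2/3$, and at least one of them is a source of $P$.
Fixing the coordinates with exponent 1 and applying \eqref{eq:beckner} gives
$B\le\frac{\sqrt3}2(1+p)^{2/3}$ at all four vectors. Their average is
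$(\frac12,\dots,\frac12)$, so $\alpha$ obeys the same bound. For $p\le1/30$
it is below $0.886$, whereas $\kappa_{0.1}=8/9>0.888$. \qed

\subsection{Proof of Proposition~\ref{prop:general}}

We use the notation of Section~\ref{sec:proofmain} with a general nonsingular
$\bM$. Write $\kappa=\kappa(P,Q)$ and assume $\kappa>0$. Note that $Lp\ge1$,
so $D\ge1$.

\medskip\noindent
\textbf{Step 1: splitting the matrix.} Include each row in a set $J$
independently with probability $1/2$. A missed column is nonzero on $J$ with
probability at least $3/4$, and any other column with probability $1/2$. So
for some $J$, at least $|J|+k/4$ columns are nonzero on $J$. By the Laplace
expansion of $\det\bM$ there is a set $I$ of $|J|$ columns such that both
$\bM_{JI}$ and $\bM_{J^cI^c}$ are nonsingular. The matrix $\bM_{JI^c}$ has at
least $k/4$ nonzero columns.

Choose rows $j_1,\dots,j_r$ of $\bM_{JI^c}$ successively, each being nonzero
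in some column where the previous ones vanish, for as long as possible. Let
$I_t$ be the set of these new columns for row $j_t$. Then $r\ge1$ and
$\sum_t|I_t|\ge k/4$. One column from each $I_t$ gives a nonsingular
triangular submatrix, so $\bV=\bM_{JI}^{-1}\bM_{JI^c}$ has rank at least $r$.

\medskip\noindent
\textbf{Step 2: a bound in terms of $r$.} Let $\theta$ equal 1 on $I^c$,
$\frac12$ on $I\cup J$, and 0 on $J^c$. Then $1-\theta$ is the average of the
indicators of the bases $\cY$ and $I\cup J^c$, so $\kappa^2\le B(\theta)$ by
\eqref{eq:CS}. Write $\mu_I$ and $\nu_J$ for the product laws, and substitute
$u=x_I+\bV x_{I^c}=\bM_{JI}^{-1}y_J$. This gives
\[
 B(\theta)\le\sum_u\sqrt{\nu_J(\bM_{JI}u)}\ \E_P\sqrt{\mu_I(u-\bV x_{I^c})}\,.
\]
Let $z$ be the difference of two independent copies of $x_{I^c}$ under $P$,
and put $a_i(u)=\sum_v\sqrt{\mu_i(v)\mu_i(v+u)}$ for $u\in\R$.
Cauchy--Schwarz yields
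\begin{equation}\label{eq:periods}
  \kappa^4\le\E\prod_{i\in I}a_i\big((\bV z)_i\big).
\end{equation}

Let $\ell=\lceil8Lp\rceil\le9Lp$, $\tau=1/(2\ell^2)$ and
$\Gamma_i=\{u:a_i(u)>1-\tau\}$. The function $\sqrt{2-2a_i}$ is the $\ell^2$
distance between $\sqrt{\mu_i}$ and its translate, so it is subadditive.
Hence $a_i>1/2$ on the $\ell$-fold sumset of $\Gamma_i$, which has at least
$\ell(|\Gamma_i|-1)+1$ elements. Since
$\sum_ua_i(u)=(\sum\sqrt{\mu_i})^2\le L$, we get
$|\Gamma_i|<1+2L/\ell\le1+1/(4p)$. Considering $p\ge1/4$ and $p<1/4$
separately, we find $|\Gamma_i|\,p\le\max(p,1/2)\le(1+p)/2$.

Take $r$ linearly independent rows of $\bV$ and a subset $T$ of them. The
coordinates of $z$ are independent with atoms at most $p$. So each value of
$(\bV z)_T$ has probability at most $p^{|T|}$, and
\[
 \Pr\big((\bV z)_i\in\Gamma_i\text{ for all }i\in T\big)\le((1+p)/2)^{|T|}.
\]
In \eqref{eq:periods} use $a_i\le1-\tau+\tau\one_{\Gamma_i}$ for these $r$
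rows and $a_i\le1$ for the others. Expanding the product gives
\begin{equation}\label{eq:rank}
  \kappa^4\le\big(1-\tau(1-p)/2\big)^r\le e^{-r/(324D)}.
\end{equation}
As $r\ge1$, this proves $\kappa\le1-c/D$. It also shows that
$r\le CD\log(1/\kappa)\le CD/\kappa$.

\medskip\noindent
\textbf{Step 3: a bound in terms of the $I_t$.} A sum of $s$ independent
finitely supported variables with atoms at most $p$ has atoms at most
$Cp/\sqrt{s(1-p)}$. This follows from Lemma~\ref{lem:halasz} with
$N_e=\lfloor1/p\rfloor$ when $p\le1/2$, and from Lemma~\ref{lem:young}(i) and
$\mu\le\mu^{1-\gamma}$ otherwise.

Let $E_t$ be the event that $y_{j_t}$ lies in the support of $\nu_{j_t}$,
which has at most $L$ points. Given the coordinates of $x$ outside $I_t$, its
probability under $P$ is at most $C\sqrt{D/|I_t|}$. For $t<t'$ the event
$E_t$ does not depend on the coordinates in $I_{t'}$. As all $E_t$ have
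probability 1 under $Q$, we obtain
\[
 \kappa\le C\sqrt{D/|I_t|}\qquad\text{and}\qquad
 \kappa\le CD/\sqrt{|I_t|\,|I_{t'}|}\quad(t\ne t').
\]
If some $|I_t|\ge k/8$, the first bound gives $\kappa\le CD/\sqrt k$.
Otherwise the two largest sets both have at least $k/(8r)$ elements. Then
$\kappa\le CDr/k\le CD^2/(\kappa k)$, so again $\kappa\le CD/\sqrt k$.

The last sentence of the proposition follows from \eqref{eq:confusable} and
$\kappa_\eps\ge1-2\eps$. \qed

\subsection{Proof of Proposition~\ref{prop:sample}}

Let $P_h$ be the empirical law of the regular points and $R_n$ that of the
selected points. The two sets share at least $2h-n$ points, so
$\kappa(P_h,R_n)\ge(2h-n)/h\ge\kappa_\eps$. The pair $(P_h,P)$ competes in
\eqref{eq:estimator}, so
\begin{equation}\label{eq:compete}
 \Delta(R_n,\widehat Q_n)\le\Delta(P_h,P)+1/n .
\end{equation}

(i) Almost surely $P_h\to P$ weakly, also after displacements of size
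$\eta_n$. So \eqref{eq:compete} tends to zero. Suppose
$\widehat{\bA}_n\to\bA'$ along a subsequence. Along a further subsequence the
source laws of $\widehat Q_n$ converge vaguely to subprobability measures.
Then $\widehat Q_n$ converges vaguely to the image $Q'$ of their product under
$\bA'$, and so does $R_n$. The measures $\min(P_h,R_n)$ are tight, so we may
assume that they converge weakly to a measure $\rho$. Its mass is at least
$\kappa_\eps>0$, and $\rho\le P$ and $\rho\le Q'$. Normalizing the factors of
$Q'$ gives an orthogonal ICA law $Q\ge Q'$ with mixing matrix $\bA'$ and
$\kappa(P,Q)\ge\kappa_\eps$.

(ii) The Yatracos distance is at most the total variation distance, and they
coincide on $\cM$. By the triangle inequality and \eqref{eq:compete},
\[
  1-\kappa(P,\widehat Q_n)\le(1-\kappa_\eps)+2\Delta(P_h,P)+1/n .
\]
To bound $\Delta(P_h,P)$ we count the subsets of $h$ fixed points that are cut
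out by the sets $\{x:Q_1\{x\}>Q_2\{x\}\}$. There are at most $L^{2d}$ choices
for the alphabet sizes of $Q_1$ and $Q_2$. Whether a given unmixed coordinate
of a given point equals a given letter is decided by the vanishing of a
linear function of the unmixing matrices and the letters. There are at most
$2hdL$ such functions, in at most $2d(d+L)$ variables. Their zero pattern is
determined by a maximal independent set of vanishing functions, so there are
at most $(2hdL+1)^{2d(d+L)}$ patterns.

Given the pattern, the membership of each point is either settled or decided
by the positivity of a linear function of the logarithms of at most $2dL$
letter probabilities. By Sauer's lemma this leaves at most $(h+1)^{2dL}$
possibilities. So the maximal number $N$ of subsets satisfies
$\log N\le Cd(d+L)\log(ndL)$. The Vapnik--Chervonenkis inequality (Devroye et
al., 1996, Theorem 12.5) states that
$\Pr(\Delta(P_h,P)>t)\le8Ne^{-ht^2/32}$. As $h\ge n/2$, the claim follows.
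\qed

\end{document}
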